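# A sharp error bound for local search over Bayesian network structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network (BN) structure that has no better geometric neighbor is known to be globally optimal for every score equivalent and decomposable criterion. We ask how far from the optimum it can be if no geometric neighbor is better by more than $\varepsilon$. The main result is that, for $n$ variables, the answer is exactly $\binom n2\varepsilon$, although the underlying polytope has dimension $2^n-n-1$. Then we bound the best constant for an individual structure. It lies between $(n-1)/2$ and $\omega(2n-\omega)$, where $\omega$ is the size of the largest undirected clique in the essential graph. If $n\ge 2\omega+2$, some structure with this value of $\omega$ needs at least $2\omega(n-\omega-1)$. The third result is that the constants do not improve when only the BIC values of actual databases are considered, and that no such bound exists for a neighborhood that omits a geometric neighbor.

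**Keywords:** Learning Bayesian networks; Standard imset; Geometric neighborhood; Essential graph; Approximate local optimum

## 1. Introduction

This paper concerns learning a BN structure by maximizing a quality criterion. In the algebraic approach [14], a structure is encoded by a vector called the *standard imset*, and every score equivalent and decomposable criterion becomes an affine function of that vector. Studený, Vomlel and Hemmecke [15] proved that the standard imsets are the vertices of a polytope. They called two structures *geometric neighbors* if an edge of the polytope joins them, and showed that a local maximum for this neighborhood is a global one.

That statement needs an exact local maximum. A real search compares rounded scores, or stops once the improvements become small. Suppose, then, that no geometric neighbor of the current structure is better by more than $\varepsilon$. *How much better can the optimum be?* For a general polytope nothing can be said: on a polygon with many sides, a tiny first step may be followed by a large total gain.

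To our knowledge, the question has not been raised for BN structures. Later work on the polytope identifies classes of edges [9], describes the case of a fixed node ordering [16], and bounds the diameter by $2n-2$ [12]. A short path does not settle the matter, because all the gain may come in its last step.

Approximate local optima have been studied for general combinatorial problems [10], and it is a standard argument that a best augmentation step closes a fixed share of the gap [5]. For a zero-one polytope this argument gives the dimension as the constant, which here is $2^n-n-1$. The best bound we can extract from published results is $(n^3-n)/6$. It follows from the fact that the *characteristic imset* is a zero-one vector determined by its entries for sets of size two and three [7]; see Section 3.

We show that the exact constant is $\binom n2$. The proof constructs, for each structure, an affine function that vanishes there and takes small positive integer values at all other structures. Auxiliary functions of this kind are familiar from pivot rules for zero-one polytopes, where the Hamming distance is used [3]. Ours is built from the essential graph.

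The same construction shows which structures can have a large constant. If the undirected cliques of the essential graph have bounded size, the constant is of order $n$, however dense the network is. The size of the largest undirected clique also appears in recent lower bounds on the number of independence tests needed for learning [6].

Finally, one may suspect that the extreme cases come from artificial objectives. We show that, up to scale and shift, the BIC criterion approximates every affine function on the polytope. The longer proofs are in the appendices.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge2$ variables with finite sample spaces $\mathsf X_i$, $|\mathsf X_i|\ge2$. The letters $G,H$ denote acyclic directed graphs over $N$.

### 2.1. Graphs and their equivalence

The parent set of a node $i$ is $pa_G(i)$, and its *family* is $fa_G(i)=pa_G(i)\cup\{i\}$. We write $\mathcal I(G)$ for the conditional independence statements determined by $G$. Graphs are *equivalent* if these sets coincide, and a *BN structure* is an equivalence class.

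An arrow $a\to b$ is *covered* if $pa_G(b)=fa_G(a)$. Reversing it gives an equivalent graph. Chickering's theorem [4] says that if $\mathcal I(G)\subseteq\mathcal I(H)$, then $H$ can be turned into $G$, through acyclic graphs, by reversing covered arrows and adding arrows.

### 2.2. Essential graphs

The *essential graph* $G^*$ keeps the arrows shared by all graphs equivalent to $G$ and replaces the others by undirected *lines*. Its *components* are the connected components of the graph of lines. A subset of a component is *complete* if its nodes are pairwise joined by lines. Let $\ell(G)$ be the number of lines and $\omega(G)\ge1$ the largest size of a complete set.

We use the following standard facts [1,8].

- The components can be ordered so that every arrow goes from an earlier component to a later one. We fix such an order and call a node *earlier* than another if its component is earlier.
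- All nodes $i$ of a component $K$ have the same parent set in $G^*$, denoted by $\pi(K)$ or $\pi(i)$.
- Each component is chordal. The graphs equivalent to $G$ are exactly those obtained by orienting each component acyclically, so that the parents of each node inside its component form a complete set.
- Such an orientation can be induced by an ordering that starts with any given complete set, in any given order.

### 2.3. Imsets

Let $\delta_A$ be the unit vector indexed by $A\subseteq N$. The *standard imset* of $G$ is
$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{pa_G(i)}-\delta_{fa_G(i)}\bigr).$$
Two graphs have the same standard imset if and only if they are equivalent [14]. The set $\mathsf S$ of standard imsets is the vertex set of a polytope $\mathsf P$. Moreover, for every $G$, the set $\{u_H;\ \mathcal I(H)\subseteq\mathcal I(G)\}$ is the vertex set of a face [15, Theorem 4 and Appendix A].

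For a real function $W$ on the subsets of $N$, put
$$W[G]=\sum_{i\in N}\bigl(W(fa_G(i))-W(pa_G(i))\bigr)=W(N)-W(\emptyset)-\langle W,u_G\rangle. \tag{1}$$
Up to additive constants, these are exactly the affine functions of $u_G$. We write $f(G)$ for $f(u_G)$.

The *characteristic imset* [7] is defined for $|S|\ge2$ as follows: $c_G(S)=1$ if $S\subseteq fa_G(i)$ for some $i\in S$, and $c_G(S)=0$ otherwise. It is a one-to-one affine function of $u_G$, and its entries for pairs record adjacency. Adding an arrow $a\to b$, where $b$ had the parent set $C$, increases $c_G$ by the indicator of the *interval*
$$\{S;\ \{a,b\}\subseteq S\subseteq\{a,b\}\cup C\}. \tag{2}$$

## 3. Some geometric tools

Let $geo(u)$ be the set of geometric neighbors of $u\in\mathsf S$. For an affine function $\mathcal Q$, put
$$gain(u)=\max_{w\in geo(u)\cup\{u\}}\mathcal Q(w)-\mathcal Q(u),\qquad gap(u)=\max_{v\in\mathsf S}\mathcal Q(v)-\mathcal Q(u).$$
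The *error constant* $\kappa(u)$ is the least number such that $gap(u)\le\kappa(u)\cdot gain(u)$ for all affine $\mathcal Q$. Two elementary lemmas bound it from above and from below.

**Lemma 1.** *Let $f$ be affine, with $f(u)=0$ and $f(w)\ge1$ for all $w\in\mathsf S\setminus\{u\}$. Then $\mathcal Q(v)-\mathcal Q(u)\le f(v)\cdot gain(u)$ for every $v\in\mathsf S$ and every affine $\mathcal Q$.*

**Proof.** A polytope lies in the cone spanned by the edges at any of its vertices [17, Lemma 3.6]. Hence $v-u=\sum_{w\in geo(u)}\alpha_w(w-u)$ with $\alpha_w\ge0$. Applying $f$ gives $\sum_w\alpha_w\le f(v)$. Applying $\mathcal Q$ gives $\mathcal Q(v)-\mathcal Q(u)\le gain(u)\sum_w\alpha_w$. □

The cubic bound in the Introduction is obtained by letting $f(H)$ count the sets of size two or three on which $c_H$ differs from $c_G$, where $u=u_G$.

Given $u\in\mathsf S$ and an affine function $L$, a *unit move* is a vector $w-u$ with $w\in\mathsf S$ and $L(w)-L(u)=1$.

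**Lemma 2.** *Let $\mathsf F$ be a face of $\mathsf P$ containing $u$. Suppose that $v-u$ is a sum of unit moves for every vertex $v$ of $\mathsf F$. Then $\kappa(u)\ge L(v)-L(u)$ for every such $v$.*

**Proof.** Let $w\in geo(u)\cap\mathsf F$ and write $w-u=\sum_j(w_j-u)$ with unit moves. Apply an affine function that is non-negative on $\mathsf P$ and vanishes there only on the edge $[u,w]$. This shows that every $w_j$ equals $w$, so $L(w)-L(u)=1$.

Now let $h$ be affine, non-negative on $\mathsf P$, and zero there exactly on $\mathsf F$. For large $t$, the function $\mathcal Q=L-th$ has $gain(u)\le1$ and $gap(u)\ge L(v)-L(u)$. □

## 4. Main result

Let $e(G,H)$ be the number of pairs of nodes that are adjacent in at least one of $G$ and $H$.

**Theorem 3.** *For every $G$ there is an affine function $f$, integer-valued on $\mathsf S$, such that $f(G)=0$ and*
$$1\le f(H)\le e(G,H)\quad\text{for every } H \text{ not equivalent to } G.$$
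*Consequently, every affine $\mathcal Q$ satisfies*
$$\mathcal Q(H)-\mathcal Q(G)\le e(G,H)\cdot gain(u_G). \tag{3}$$
*Moreover, $\max_{u\in\mathsf S}\kappa(u)=\binom n2$, and the complete graph attains the maximum.*

The proof is in Appendix A. Inequality (3) also covers restricted learning. If $\mathsf S$ is replaced by any subset containing $u_G$ and $u_H$, and neighbors are defined by the edges of its convex hull, the proof of Lemma 1 applies unchanged.

**Example 1.** Let $N=\{a,b,c\}$. Each function below vanishes at the structure shown and takes the value 1 or 2 at the other ten.

| Structure | Function of $H$ |
|---|---|
| empty graph | $c_H(ab)+c_H(ac)+c_H(bc)-c_H(abc)$ |
| $a-c-b$ | $2-c_H(ac)-c_H(bc)+c_H(abc)$ |
| $a\to c\leftarrow b$ | $1+c_H(ab)-c_H(abc)$ |

In each case, every vertex with value 2 is reached by a sum of two unit moves. Thus $\kappa=2$ by Lemmas 1 and 2.

The complete graph and the graphs with one edge have $\kappa=3$. For the latter, apply Lemma 2 to the face $c_H(abc)=0$, with $L$ counting the changed adjacencies.

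Theorem 3 makes the search proposed in [15] tolerant both to inexact scores and to an inexact choice of the neighbor.

**Corollary 4.** *Let $\mathcal Q$ be affine, and let gain and gap refer to $\mathcal Q$.*

(a) *Let $\mathcal Q'$ be any function on $\mathsf S$ with $|\mathcal Q'-\mathcal Q|\le\delta$. If $u$ is a local maximum of $\mathcal Q'$ for the geometric neighborhood, then $gap(u)\le n(n-1)\delta$.*

(b) *Suppose each step of a search improves $\mathcal Q$ by at least $\theta$ times the current gain, where $0<\theta\le1$. Then $k$ steps multiply the gap by at most $\bigl(1-\theta/\binom n2\bigr)^k$.*

**Proof.** In (a) we have $gain(u)\le2\delta$. In (b) each step removes at least the fraction $\theta/\binom n2$ of the gap. □

## 5. The role of the essential graph

The complete graph has the largest possible undirected clique. The next theorem shows that large undirected cliques are necessary for the error constant to grow faster than $n$.

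**Theorem 5.**

(a) *For every $G$, with $\omega=\omega(G)$,*
$$\max\Bigl\{\ell(G),\ \frac{n-1}2\Bigr\}\le\kappa(u_G)\le\omega(2n-\omega).$$

(b) *If $\omega\ge1$ and $n\ge2\omega+2$, there is a graph $G$ with $\omega(G)=\omega$ and $\kappa(u_G)\ge2\omega(n-\omega-1)$.*

The proof is in Appendix B. In particular, if $\omega=o(n)$, the largest error constant among structures with $\omega(G)=\omega$ is $(2-o(1))\,\omega n$. Among essential graphs without lines, the largest constant lies between $2n-4$ and $2n-1$.

Linear growth is typical. The class of $G$ contains at least $\omega(G)!$ graphs. Schmid and Sly [13] proved that the expected size of the class of a uniformly random acyclic directed graph is bounded in $n$. For such a graph, the expectation of $\kappa(u_G)$ is therefore $\Theta(n)$.

## 6. Sharpness for BIC

The definition of $\kappa(u)$ allows arbitrary affine functions, whereas a criterion computed from data is constrained by information inequalities. For the Bayesian information criterion this makes no difference.

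**Theorem 6.** *Fix the sample spaces. For every affine $L$ and every $\eta>0$ there are a database $D$ and numbers $\alpha>0$ and $\beta$ such that*
$$|\alpha\cdot\mathsf{BIC}(G,D)+\beta-L(G)|\le\eta\quad\text{for all }G.$$
*Consequently, the following hold for every $u\in\mathsf S$.*

(a) *The least constant $\kappa$ such that $gap(u)\le\kappa\cdot gain(u)$ holds for BIC and all databases is $\kappa(u)$.*

(b) *For every $v\in geo(u)$ there is a database for which $v$ is the unique best structure and $u$ is the unique second best.*

The proof is in Appendix C. The databases it produces may be very long.

By (b), if a neighborhood of $u$ omits even one geometric neighbor, then for some database $u$ is a local maximum of BIC and not a global one. No error constant exists for such a neighborhood. For unrestricted linear objectives this minimality of polytope adjacency is classical [11]. For BIC, Example 3 of [15] exhibits such a failure for the inclusion neighborhood on three variables.

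## 7. Conclusions

We have shown that the passage from local to global optimality in the geometric neighborhood is stable, and that the exact worst-case loss is a factor $\binom n2$. The loss is linear in $n$ when the undirected cliques of the essential graph have bounded size. These results say what a small gain certifies. They do not provide a fast way to compute the gain.

Two questions remain open.

1. Is there a graphical formula that gives $\kappa(u_G)$, at least up to a constant factor, for every $G$? The bounds in Theorem 5(a) can differ by a factor of order $\omega$.
2. What is the exact maximum of $\kappa$ for given $n$ and $\omega$?

## Appendix A. The proof of Theorem 3

Fix $G$. Call a set *admissible* if it has the form $\pi(K)\cup T$, where $T$ is a non-empty complete subset of a component $K$. Then $K$ is the latest component meeting the set, so $K$ and $T$ are determined by the set. We call $T$ its *core*. We first note that
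$$\pi(K)\text{ is not admissible for any component }K. \tag{A.1}$$
Indeed, suppose $\pi(K)=\pi(K')\cup T$. Orient $K'$ starting with $T$, and let $q$ be the last node of $T$. Orient $K$ starting with some node $i$. The arrow $q\to i$ is then covered, although it is an arrow of $G^*$. This is a contradiction.

Now let $H$ be arbitrary. We distinguish two special kinds of nodes $i$.

- The node is *regular* if $fa_H(i)$ is admissible and $i$ lies in its core.
- The node is an *intruder* if $fa_H(i)=\pi(K)\cup T$ is admissible and $i\in\pi(K)$. In this case we write $T_i=T$.

If every node is regular and every line of $G^*$ is an adjacency of $H$, then $H$ is equivalent to $G$, by Section 2.2. In $G$ itself every node is regular.

Let $X$ be the set of nodes that are not regular; it includes the intruders. Let $Y$ be the union of the sets $T_i$ over all intruders.

**Lemma 7.** *The sets $T_i$ are pairwise disjoint, and $Y\subseteq X$. If $X\ne\emptyset$, then $X\setminus Y\ne\emptyset$.*

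**Proof.** If two intruders had their cores in the same component $K$, both would lie in $\pi(K)$, and each would be a parent of the other in $H$. So the cores are disjoint.

If $q\in T_i$, then $i\in\pi(q)$ and $q\to i$ in $H$. Hence $\pi(q)\not\subseteq pa_H(q)$, and $q$ is not regular.

Finally, $i$ is earlier than the nodes of $T_i$. Therefore an earliest node of $X$ is not in $Y$. □

**The function.** Define a set function $\nu$ by
$$\nu(S)=\begin{cases}0&\text{if }S=\emptyset,\\ |T|&\text{if }S=\pi(K)\cup T\text{ is admissible and }\pi(K)=\emptyset,\\ 1+|T|&\text{if }S=\pi(K)\cup T\text{ is admissible and }\pi(K)\ne\emptyset,\\ 1&\text{otherwise.}\end{cases}$$
Call a pair *missing* if it is adjacent in $G$ and not in $H$. Let $m(H)$ be the number of missing pairs, and put
$$f(H)=m(H)+n-\nu[H]=m(H)+\sum_{i\in N}\gamma_i,\qquad\gamma_i=1+\nu(pa_H(i))-\nu(fa_H(i)).$$
By Section 2.3, $f$ is affine and integer-valued. Since $1\le\nu(S)\le|S|$ for $S\ne\emptyset$, we have $\gamma_i\le|pa_H(i)|$. This gives $f(H)\le e(G,H)$.

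Let $Z$ be the set of nodes of $X$ that have no parents in $H$. Every $z\in Z$ has $\pi(z)\ne\emptyset$, since otherwise it would be regular. The terms $\gamma_i$ satisfy:

- $\gamma_i=0$ if $i$ is regular (use (A.1) when the core is $\{i\}$);
- $\gamma_i\ge1-|T_i|$ if $i$ is an intruder;
- $\gamma_i=0$ if $i\in Z$;
- $\gamma_i\ge1$ for every other $i\in X$.

Hence $f(G)=0$, and Lemma 7 gives
$$f(H)\ge m(H)+|X\setminus Y|-|Z|. \tag{A.2}$$

Suppose $H$ is not equivalent to $G$. We show that $f(H)\ge1$. If $X=\emptyset$, some line is missing and (A.2) suffices. If $X\ne\emptyset$ and $Z=\emptyset$, Lemma 7 and (A.2) suffice. From now on let $Z\ne\emptyset$.

**Threads.** Let $A\subseteq X$ be the smallest set that contains $Z$ and contains every intruder $i$ with $T_i\cap A\ne\emptyset$. For each intruder $i\in A$ choose $\sigma(i)\in T_i\cap A$.

The map $\sigma$ is injective by Lemma 7, and $\sigma(i)$ is later than $i$. So $A$ splits into $|Z|$ disjoint *threads* $i,\sigma(i),\sigma^2(i),\dots$, each ending in a node of $Z$. Consecutive nodes of a thread are adjacent in $G$. Furthermore,
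$$\text{if }i\in A\text{ and }j\to i\text{ in }H,\text{ then }j=\sigma(i)\text{ or }j\text{ is adjacent to }\sigma(i)\text{ in }G. \tag{A.3}$$
Indeed, such an $i$ is not in $Z$, so it is an intruder. In $G$, the node $\sigma(i)$ is adjacent to every other node of $fa_H(i)=\pi(K)\cup T_i$.

Suppose two different threads are joined by an adjacency of $G$. Choose such a pair $\{i,j\}$ with the least total distance to the ends of the two threads. If $j\to i$ in $H$, then (A.3) provides the closer pair $\{\sigma(i),j\}$. The case $i\to j$ is symmetric. Hence $\{i,j\}$ is missing.

Call the connected parts of the subgraph of $G$ induced by $A$ its *pieces*, and let $p$ be their number. Each piece is a union of threads, so at least $|Z|-p$ pairs of threads are joined in $G$. Thus at least $|Z|-p$ missing pairs lie inside $A$. Writing $m'$ for the number of missing pairs not inside $A$, we get from (A.2)
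$$f(H)\ge m'+|X\setminus Y|-p. \tag{A.4}$$

An earliest node $q$ of a piece is not in $Y$. For if $q\in T_i$, then $i$ would be an earlier node of the same piece. Hence every piece meets $X\setminus Y$, and the right-hand side of (A.4) is non-negative.

**One more unit.** Let $q$ be an earliest node of $A$ with $\pi(q)\ne\emptyset$. It exists because $Z\ne\emptyset$. There are three cases.

*Case 1: some node of $X\setminus A$ is earlier than $q$.* Let $y$ be an earliest such node, and suppose $y\in T_i$. Then $i\in X$ is earlier than $y$, so $i\in A$. The node $\sigma(i)\in A$ lies in the component of $y$ and has $\pi(\sigma(i))\ne\emptyset$. This contradicts the choice of $q$. So $y$ is a node of $X\setminus Y$ outside all pieces, and $|X\setminus Y|\ge p+1$.

*Case 2: some $y\in\pi(q)$ is regular.* Let $i$ be the last of the nodes $q,\sigma(q),\dots$ that is adjacent to $y$ in $G$. Since $y$ is regular and earlier than $i$, the arrow $i\to y$ is not in $H$. By (A.3) and the choice of $i$, neither is $y\to i$. So $\{y,i\}$ is missing, and $m'\ge1$.

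*Case 3: neither of the above holds.* Then $\pi(q)\subseteq A$. By the choice of $q$, each $y\in\pi(q)$ has $\pi(y)=\emptyset$. Hence $y\notin Y$, and the set $\{y\}$ is admissible. By (A.1), $\pi(q)$ has at least two elements. The piece of $q$ therefore contains two nodes of $X\setminus Y$, and $|X\setminus Y|\ge p+1$.

In each case (A.4) gives $f(H)\ge1$. Lemma 1 now yields (3), and hence $\kappa(u)\le\binom n2$ for all $u$.

For equality take $u=0$, the imset of the complete graph, and let $L(H)$ be the number of non-adjacent pairs in $H$. Every $u_H$ is a sum of elementary imsets, and these are the standard imsets with $L=1$ [15, Section 2.2]. Lemma 2, with $\mathsf F=\mathsf P$ and $v$ the empty graph, gives $\kappa(0)\ge\binom n2$. □

## Appendix B. The proof of Theorem 5

We keep the terminology of Appendix A.

### B.1. The upper bound

Let $\mu(S)$ be the size of the core if $S$ is admissible, and $0$ otherwise. The contribution of a node to $\mu[H]$ equals 1 if it is regular, by (A.1). It is at most $|T_i|$ for an intruder $i$, and at most 0 for any other node. By Lemma 7,
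$$n-\mu[H]\ge|X\setminus Y|\ge0,\qquad\text{and }n-\mu[H]=0\text{ iff all nodes are regular.} \tag{B.1}$$

Let $g(H)$ be $n-\mu[H]$ plus the number of missing lines. Then $g$ satisfies the assumptions of Lemma 1.

A node with $k$ predecessors in a topological order of $H$ has $\mu(pa_H(i))\le\min\{k,\omega\}$. A node with $k$ predecessors in a topological order of $G$ has at most $\min\{k,\omega-1\}$ parents in its own component. Therefore
$$g(H)\le n+\sum_{k=0}^{n-1}\min\{k,\omega\}+\sum_{k=0}^{n-1}\min\{k,\omega-1\}=\omega(2n-\omega).$$

### B.2. The lower bound $\ell(G)$

A *line deletion* is a vector $u_{G'}-u_G$, where $G'$ arises from a graph equivalent to $G$ by deleting one arrow that is a line of $G^*$.

**Lemma 8.** *If all nodes of $H$ are regular, then $u_H-u_G$ is a sum of line deletions.*

**Proof.** Let $H_K$ and $G_K$ be the subgraphs induced by a component $K$. All families of $H_K$ are complete, so the moral graph of $H_K$ is a subgraph of the chordal graph on $K$. Since $G_K$ has the independence statements of that chordal graph, $\mathcal I(G_K)\subseteq\mathcal I(H_K)$ [8].

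By Chickering's theorem, covered reversals and additions turn $H_K$ into $G_K$. Keeping $\pi(K)$ as parents of all nodes of $K$ preserves both acyclicity and covered arrows. Doing this for every component turns $H$ into $G$.

Consider a step that adds $a\to b$, where $b$ had the parents $C\cup\pi(K)$ with $C\subseteq K$. Characteristic imsets only grow along the sequence, so $c_G(\{a,b\}\cup C)=1$. Hence $\{a,b\}\cup C$ is complete. Orient $K$ starting with $C,a,b$ and delete $a\to b$. By (2), this line deletion is the negative of the change made by the step. Summing over the steps proves the lemma. □

By (B.1), the graphs whose nodes are all regular give the vertices of a face. This face contains the graph obtained from $G^*$ by removing all lines. Lemmas 2 and 8, with $L$ counting missing lines, give $\kappa(u_G)\ge\ell(G)$.

### B.3. The lower bound $(n-1)/2$

We show that $u_G$ lies on a face that is a cube of dimension at least $(n-1)/2$.

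Fix a topological order of $G$, with first node $r$. For $i\ne r$, let $p_i$ be the last parent of $i$ in this order, or $r$ if $i$ has no parents. The arrows $p_i\to i$ form a tree rooted at $r$. Split $N\setminus\{r\}$ by the parity of the depth, and let $I$ be a largest part. Then $|I|\ge(n-1)/2$, and $p_i\notin I$ for $i\in I$.

Let $G_1$ and $G_0$ be obtained from $G$ by making the arrows $p_i\to i$, $i\in I$, all present and all absent, respectively. By (2), $c_{G_1}-c_{G_0}$ is the indicator of the disjoint union of the intervals
$$B_i=\{S;\ \{p_i,i\}\subseteq S\subseteq fa_{G_1}(i)\},\qquad i\in I.$$

The conditions $\mathcal I(H)\subseteq\mathcal I(G_0)$ and $c_H\le c_{G_1}$ define a face. For $H$ on this face, Chickering's theorem writes $c_H-c_{G_0}$ as a sum of indicators of intervals (2). These intervals are disjoint and lie in $\bigcup_iB_i$. The least set of each of them is therefore $\{p_i,i\}$ for some $i\in I$.

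We claim that such an interval lies in $B_i$. Let $\{p_i,i,x\}$ be a three-element set in it. This set belongs to $B_i$ or to $B_x$, because $p_i\notin I$. In the second case $x\in I$, both $p_i$ and $i$ are parents of $x$ in $G_1$, and $p_x\in\{p_i,i\}$. As $p_x$ is the last parent of $x$, this forces $p_x=i\in I$, a contradiction. So $x\in pa_{G_1}(i)$, which proves the claim.

Thus $c_H(fa_{G_1}(i))\le c_H(\{p_i,i\})$ holds on the face for every $i\in I$. Requiring equality for all $i$ leaves exactly the vectors $c_{G_0}+\sum_{i\in J}\mathbf 1_{B_i}$ with $J\subseteq I$. They form a cube containing $c_G$. Lemma 2, with $L$ counting the adjacencies changed from $G$, gives $\kappa(u_G)\ge|I|$.

### B.4. The proof of (b)

Split $N$ into $K$, $\{x,y\}$ and $M$, where $|K|=\omega$ and $|M|=n-\omega-2\ge\omega$. Let $G^*$ have the following edges and no others:

- lines between all nodes of $K$;
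- lines from each of $\omega-1$ chosen nodes of $M$ to every other node of $M$;
- arrows $x\to q\leftarrow y$ for every $q\in M$.

Then $\omega(G)=\omega$ and $\ell(G)=(\omega-1)|M|$. Define $L(H)$ as the sum of three counts: the missing lines, the nodes of $M$ not adjacent to $x$, and the adjacencies between $K$ and $N\setminus K$.

Take the face on which $c_H(S)=0$ whenever $c_G(S)=0$ and $|S\setminus K|\ge2$. There $x$ and $y$ are not adjacent, so $c_H(xyq)\le c_H(xq)$ and $c_H(xyq)\le c_H(yq)$ for $q\in M$. Let $\mathsf F$ be the subface on which all these inequalities are tight. On $\mathsf F$, each $q\in M$ is either a child of both $x$ and $y$ or adjacent to neither.

Let $H$ lie on $\mathsf F$. Obtain $H'$ from $H$ by deleting the arrows between $K$ and $N\setminus K$. Obtain $H''$ from $H'$ by making $x$ and $y$ parents of every node of $M$. We split $u_H-u_G$ into three parts.

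1. *From $G$ to $H''$.* By the definition of the face, each set $fa_{H'}(q)\cap M$ with $q\in M$ is complete. So all nodes of $H''$ are regular. By Lemma 8, $u_{H''}-u_G$ is a sum of line deletions, and these are unit moves.

2. *From $H''$ to $H'$.* Some nodes $q$ lose the parents $x$ and $y$. For each of them, some graph equivalent to $G$ gives $q$ the parent set $pa_{H''}(q)$. Deleting $x\to q$ and $y\to q$ there is a unit move with the same effect on the imset.

3. *From $H'$ to $H$.* Restore the arrows one at a time. Each adds an interval from $\{i,b\}$ to $\{i,b\}\cup C$, with $i\notin K$ and $b\in K$. The definition of the face forces $C\subseteq K$. Orienting $K$ in $G^*$ so that it starts with $C,b$, and then adding $i\to b$, is a unit move with the same effect.

So Lemma 2 applies. The graph whose arrows are exactly those from $K$ to $N\setminus K$ lies on $\mathsf F$, and its value of $L$ is
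$$(\omega-1)|M|+|M|+\omega(n-\omega)=2\omega(n-\omega-1).\qquad\square$$

## Appendix C. The proof of Theorem 6

Put $\mathsf X_A=\prod_{i\in A}\mathsf X_i$ and $R(A)=|\mathsf X_A|$, with $R(\emptyset)=1$. For a database $D$ of length $d$, let $J(A)$ be the relative entropy of its empirical marginal on $\mathsf X_A$ with respect to the uniform distribution. In the notation (1), the usual formula for BIC reads
$$\mathsf{BIC}(G,D)=-d\ln R(N)+d\cdot J[G]-\tfrac12\ln d\cdot R[G]. \tag{C.1}$$

We use the classical expansion of a distribution in orthogonal products (cf. [2]). Let $\phi_i$ take the values $1$ and $-1$ at two points of $\mathsf X_i$ and $0$ elsewhere, and let $\phi_S=\prod_{i\in S}\phi_i$. Write $\mathbb E$ for the expectation under the uniform distribution. The functions $\phi_S$ with $S\ne\emptyset$ are orthogonal and have mean zero.

We may assume that $L(G)=W[G]$ with $W(\emptyset)=0$. Write
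$$W(A)=\sum_{\emptyset\ne S\subseteq A}w_S,\qquad R(A)-1=\sum_{\emptyset\ne S\subseteq A}\rho_S,\qquad\rho_S=\prod_{i\in S}(|\mathsf X_i|-1)\ge1.$$
Choose $t>0$ such that $w_S+t\rho_S>0$ for all $S\ne\emptyset$. For rational numbers $\theta_S$, put
$$\psi_A=\sum_{\emptyset\ne S\subseteq A}\theta_S\phi_S,\qquad V(A)=\mathbb E\,\psi_A^2=\sum_{\emptyset\ne S\subseteq A}\theta_S^2\,\mathbb E\,\phi_S^2.$$
Choose them so that each $\theta_S^2\,\mathbb E\,\phi_S^2$ is close enough to $w_S+t\rho_S$ to give
$$|V[G]-t\,R[G]-W[G]|\le\eta/2\quad\text{for all }G. \tag{C.2}$$

For a large integer $k$, the function $(1+\psi_N/k)/R(N)$ is a probability distribution. It is the empirical distribution of a database of any length divisible by $d_0=bk$, where the integer $b$ does not depend on $k$. Its marginal on $\mathsf X_A$ is $(1+\psi_A/k)/R(A)$. Since $(1+s)\ln(1+s)=s+s^2/2+O(s^3)$, we have $2k^2J(A)\to V(A)$ as $k\to\infty$.

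Put $\lambda(d)=k^2\ln d/d$, and let $d$ be the least positive multiple of $d_0$ with $\lambda(d)\le t$. Then $d\ge k^2\ln d/t$, so $d/d_0\to\infty$. For large $k$,
$$\lambda(d)\le t<\lambda(d-d_0)\le\lambda(d)\cdot\frac d{d-d_0},$$
and hence $\lambda(d)\to t$. By (C.1),
$$\frac{2k^2}d\bigl(\mathsf{BIC}(G,D)+d\ln R(N)\bigr)=2k^2J[G]-\lambda(d)\,R[G]\longrightarrow V[G]-t\,R[G].$$
Together with (C.2), this proves the first statement.

For (a), note that $\kappa(u)$ is the supremum of $gap(u)/gain(u)$ over affine functions with positive gain. This ratio is continuous and is unchanged by shifts and positive scaling. So the supremum over BIC functions is the same.

For (b), by [15, Lemma 3(b)] there is a linear $L$ with $L(v)>L(u)>L(w)$ for all $w\in\mathsf S\setminus\{u,v\}$. These strict inequalities persist for BIC when $\eta$ is small. □
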